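# Incremental and Worst-Case Optimal Tableaux for the Hybrid μ-Calculus with Converse and Difference

Claude

*Autonomous unpublished manuscript*

We give an incremental decision procedure for the modal μ-calculus with nominals, converse actions, and the universal and difference modalities. The procedure expands a single graph tableau in any order, never retracts a step, and may stop as soon as a partial tableau settles the input. Every run takes at most exponential time. For formulas with $k$ nominals and difference modalities and of width $\ell$ (a measure bounded by the size), the exponent is $O((k+1)\ell)$ for PDL and $O((k+1)\ell\log\ell)$ for the alternation-free fragment. Under the exponential time hypothesis, both exponents are optimal up to a constant factor for $k\ge1$.

## 1 Introduction

An incremental decision procedure builds its search space step by step from the input and can answer before the construction is complete. Since modal logic with eventualities is EXPTIME-hard [5], a procedure for an extension of this logic counts as worst-case optimal if it runs in deterministic exponential time. Our concern is how expressive a logic can be if we ask for both properties.

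Goré and Widmann obtain both for PDL [9] and for PDL with converse [10]. Kaminski and Smolka [16] explain the method for basic modal logic with eventualities. Their procedure applies two operations to partial tableaux: eager pruning, which establishes satisfiability, and cautious pruning, which establishes unsatisfiability. They note that converse calls for a substantial revision of the theory, and they ask whether nominals can be accommodated. Their goal-directed procedure for PDL with nominals [17] is not worst-case optimal. Nguyen [20] answers the question with an exponential-time tableau procedure for that logic. It has neither converse, nor difference, nor general fixpoints.

For μ-calculi without nominals and converse, there are procedures that can solve a satisfiability game while it is being constructed [7, 12, 11]. The known procedures that combine nominals, converse and recursion are of a different kind. Kaminski, Schneider and Smolka [15] treat PDL with nominals, converse and difference by guessing a Hintikka set for each nominal and pruning the set of all Hintikka sets. Tanabe, Takahashi and Hagiya [24] give a method designed for BDDs that covers the alternation-free μ-calculus with nominals and converse. Sattler and Vardi [23] place the full hybrid μ-calculus in EXPTIME, using tree automata and an initial guess of the formulas true at each nominal. Enqvist [4] has a circular proof system for the hybrid μ-calculus and leaves converse to future work.

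We extend the theorem of Kaminski and Smolka to the full μ-calculus with nominals, converse, and the universal and difference modalities. To our knowledge, no incremental and worst-case optimal procedure was known for this logic, or even for the logic of [15].

Let $k$ count the nominals and difference modalities of the input, let $d\ge1$ measure its fixpoint alternation, and let the width $\ell$ be its size when Boolean connectives outside recursion are not counted. Theorem 9.1 gives the following bounds, up to factors polynomial in the input.

| Formulas | Time of every run | Time for pruning a tableau |
|---|---|---|
| continuous (includes PDL) | $2^{O((k+1)\ell)}$ | polynomial in the tableau |
| alternation-free | $2^{O((k+1)\ell\log\ell)}$ | polynomial in the tableau |
| all | $2^{O((k+d)\ell\log\ell)}$ | quasipolynomial in the tableau |

We also sharpen the meaning of optimality. The guessing method of [15] multiplies the exponent by $k$, and Theorem 10.3 shows that this factor is unavoidable under the exponential time hypothesis. Under this hypothesis, the first two exponents are optimal up to a constant factor that is independent of $k\ge1$. The third is optimal as a function of $\ell$ alone, where it becomes $\ell^2\log\ell$.

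Our tableaux treat converse, nominals and the universal modality with one mechanism. A clause sends requirements back to its predecessor, and a predecessor that has not decided a requirement is split. This adapts the re-expansion of nodes in [10, 20]. Some requirements summarize detours of the evaluation game. That idea is Vardi's [25], and it appears in proof systems as trace atoms [22] and as ordinal variables [1]. We read the summaries as comparisons of signatures and discard clauses whose comparisons are inconsistent. This keeps the tableau small whatever the order of the splits. As in [11], pruning amounts to solving games on the part constructed so far.

Sections 2 to 5 introduce the logic, signatures, clauses, and a class of syntactic models. Sections 6 to 8 define tableaux and the two forms of pruning. Section 9 assembles the procedure, and Section 10 proves the lower bounds.

## 2 Formulas and Models

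We assume **predicates** $p$, **nominals** $x$, and **ordinary actions**. Every ordinary action $a$ has an ordinary converse $a^-\neq a$ with $a^{--}=a$. Two further actions are $\mathsf U$ and $\mathsf D$. A **model** $\mathcal M$ has a nonempty set of states. It interprets predicates as sets of states, each nominal $x$ as a state $\mathcal Mx$, and actions as binary relations. Here $a^-$ denotes the converse of $a$, $\mathsf U$ the universal relation, and $\mathsf D$ inequality.

We present fixpoints as cycles. A **universe** is a finite set $\mathcal F$ of **formulas**. Each formula $s$ has a **priority** $\Omega s\in\{0,\dots,2d-1\}$ and one of the forms

$$p\quad \neg p\quad x\quad \neg x\quad t\vee u\quad t\wedge u\quad \langle a\rangle t\quad [a]t$$

with **arguments** $t,u\in\mathcal F$. The first four forms are **literals**, and the last two are **diamonds** and **boxes**. Equal literals are identified. The argument relation may have cycles.

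The **evaluation game** of a model has positions $(w,s)$, where $w$ is a state. Verifier moves at disjunctions and diamonds, and Falsifier at conjunctions and boxes. A move passes to an argument. For $\langle a\rangle t$ and $[a]t$ it also passes to an $a$-successor of $w$. At a literal, Verifier wins if and only if the literal is true at $w$. Elsewhere a player who cannot move loses.

An infinite sequence of priorities is **odd** if the largest priority occurring infinitely often is odd. Verifier loses an infinite play if and only if its priorities form an odd sequence. We write $w\models s$ if she wins from $(w,s)$, and we call $s$ **satisfiable** if this holds for some state of some model. Every μ-calculus formula translates into a universe of linear size, with $d$ linear in its alternation depth (see [27]). We do not assume guardedness.

A **component** is a strongly connected component of the argument relation that contains a cycle. A formula is **critical** if it lies in a component in which some priority is odd. A universe is **alternation-free** if $d=1$ and $\Omega$ is constant on every component. It is **continuous** if, in addition, no box is critical (the name follows [6]).

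PDL formulas yield continuous universes. One takes the Fischer-Ladner closure in negation normal form, reads $\langle\pi^*\rangle t$ as $t\vee\langle\pi\rangle\langle\pi^*\rangle t$, treats the other program operators likewise, and gives priority 1 exactly to the formulas $\langle\pi\rangle t$. Every cycle consists of formulas $\langle\pi\rangle t$ only or of formulas $[\pi]t$ only. In particular, the logics of [16, 20, 15] are continuous.

A formula is **basic** unless it is a conjunction or disjunction that lies in no component. The **width** $\ell\le|\mathcal F|$ is the number of basic formulas. We write $k$ for the number of nominals plus the number of formulas $\langle\mathsf D\rangle t$ and $[\mathsf D]t$. Then $k\le\ell$. We assume $\ell\ge2$. Since only priorities in components matter, we may also assume $d\le\ell$.

## 3 Signatures

A **signature** is a tuple $\gamma=(\gamma_{2d-1},\dots,\gamma_3,\gamma_1)$ of ordinals. For a priority $c$, let $\gamma|c$ be the prefix consisting of the entries with index at least $c$. We order tuples lexicographically and define

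$$\gamma\succ_c\eta\iff\begin{cases}\gamma|c\ \ge\ \eta|c&\text{if $c$ is even,}\\ \gamma|c\ >\ \eta|c&\text{if $c$ is odd.}\end{cases}$$

In particular, $\succ_0$ is $\ge$. Let $c\mapsto\bar c$ exchange $2i$ and $2i+1$ for every $i$.

**Lemma 3.1**

1. If $\gamma\succ_c\eta\succ_{c'}\theta$, then $\gamma\succ_{\max(c,c')}\theta$.
2. $\gamma\succ_c\eta$ fails if and only if $\eta\succ_{\bar c}\gamma$.
3. There is no infinite chain $\gamma^0\succ_{c_0}\gamma^1\succ_{c_1}\cdots$ such that $c_0c_1\dots$ is odd.

**Proof** Claim (1) holds since passing to a shorter prefix preserves $\ge$. Claim (2) holds since $\gamma|2i=\gamma|(2i+1)$. For (3), let $c$ be the largest priority occurring infinitely often. From some point on, the tuples $\gamma^i|c$ would never increase and would decrease infinitely often. ∎

We use the following standard theorem about parity games, which holds for arenas of any cardinality.

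**Theorem 3.2 ([3, 26])** For every model there are a positional strategy $\sigma$ for Verifier and a signature $\mathrm{sig}(w,s)$ for every position with the following property. If $w\models s$ and a move of $\sigma$ or of Falsifier leads from $(w,s)$ to $(w',t)$, then $w'\models t$ and $\mathrm{sig}(w,s)\succ_{\Omega s}\mathrm{sig}(w',t)$.

The signatures of positions lost by Verifier are arbitrary. We may assume that $\mathrm{sig}(w,[\mathsf U]t)$ does not depend on $w$. These positions all have the same moves, so the property survives if we give each of them the least of their signatures.

We will use graphs whose edges $(e,c,f)$ carry priorities. The priority of a finite walk is the largest priority on it, or 0 if the walk is empty. An **odd cycle** is a closed walk of odd priority. A map $\rho$ from vertices to signatures **respects** an edge $(e,c,f)$ if $\rho e\succ_c\rho f$. The next lemma is the usual construction of a progress measure [14].

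**Lemma 3.3** A finite graph has no odd cycle if and only if some map respects all its edges.

**Proof** Such a map excludes odd cycles by Lemma 3.1. Suppose there is no odd cycle. For odd $j$, let $(\rho e)_j$ be the largest number of edges of priority $j$ on a walk that starts at $e$ and has priority at most $j$. This number is finite, since no such edge can be repeated. For an edge $(e,c,f)$ and odd $j\ge c$ we have $(\rho e)_j\ge(\rho f)_j$, and the inequality is strict if $j=c$. ∎

The difference modality can be expressed with nominals and the universal modality [8]. Inside fixpoints, the nominals must be placed with some care.

**Lemma 3.4** For each formula $s$ of the form $\langle\mathsf D\rangle t$ or $[\mathsf D]t$, take a fresh nominal $x$ and redefine $s$ as

$$(\neg x\wedge\langle\mathsf U\rangle(x\wedge t))\vee(x\wedge\langle\mathsf U\rangle(\neg x\wedge t))\qquad\text{or}\qquad[\mathsf U]t\vee(x\wedge[\mathsf U](x\vee t)),$$

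respectively. Give the new formulas priority $\Omega s$. Then a formula of $\mathcal F$ is satisfiable over a given set of states before the change if and only if it is so afterwards.

**Proof** Suppose Verifier has a winning strategy in the new game. She can imitate it in the old game. For $\langle\mathsf D\rangle t$, the literals force the strategy to reach $t$ at a different state. For $[\mathsf D]t$, either disjunct lets Falsifier force the play to $t$ at any different state. Corresponding plays see the same priorities infinitely often.

Conversely, take a model of the old universe with $\sigma$ and $\mathrm{sig}$ as in Theorem 3.2. We interpret the new nominals and extend $\sigma$. Let $w\models s$.

For $s=\langle\mathsf D\rangle t$, let $x$ denote a state $z\models t$ with least $\mathrm{sig}(z,t)$. If $w\ne z$, Verifier takes the first disjunct and moves to $z$. If $w=z$, she takes the second and moves as $\sigma$ does.

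For $s=[\mathsf D]t$, let $x$ denote a state $z\models s$ with least $\mathrm{sig}(z,s)$. If $w=z$, Verifier takes the second disjunct. At $x\vee t$ she chooses $x$ in state $z$ and $t$ elsewhere. If $w\neq z$, she takes the first disjunct. The only new option for Falsifier is then $(w,t)$. Since the old game has a move from $(z,s)$ to $(w,t)$, we have $w\models t$ and $\mathrm{sig}(w,s)\ge\mathrm{sig}(z,s)\succ_{\Omega s}\mathrm{sig}(w,t)$.

If there is no such $z$, then $s$ is true nowhere and $x$ may denote any state. In all cases, a play entering $(w,s)$ either ends at a true literal or reaches some $(w',t)$ with $w'\models t$ and $\mathrm{sig}(w,s)\succ_{\Omega s}\mathrm{sig}(w',t)$. Verifier wins by Lemma 3.1 (3). ∎

The translation preserves $k$ and $d$ and increases $\ell$ and $|\mathcal F|$ by constant factors. Every cycle through a new formula passes through the formula it helps to define. So alternation-free and continuous universes remain so.

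From now on, $\mathsf D$ does not occur. We fix an input formula $s_0$ and add to $\mathcal F$ the formula $\langle\mathsf U\rangle s_0$ and, for each nominal $x$, the formulas $x$ and $\langle\mathsf U\rangle x$. We call these diamonds **initial**.

## 4 Clauses

A formula is **shared** if it is a literal or a box with an ordinary action. For a nominal $x$ and a shared formula $t$ we introduce a symbol $@_xt$, called an **assertion**. A **term** is a critical formula or an assertion $@_xt$ with $t$ critical. There are four kinds of **atoms**:

- the basic formulas;
- the **choices** $s{\searrow}t$, where $s$ is a basic disjunction with argument $t$;
- the assertions;
- unless $\mathcal F$ is continuous, the **comparisons** $(e,c,f)$, where $e,f$ are terms and $c$ is a priority.

Assertions and formulas $[\mathsf U]t$ are **rigid**. A **hub** is a rigid term. Note that critical formulas are basic, and that a continuous universe has no hubs.

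Every formula $s$ yields a monotone Boolean circuit $\hat s$ over the atoms, obtained by unfolding $s$ until basic formulas are reached. If $s$ is basic, then $\hat s=s$.

A **clause** $C$ consists of a **goal** and two disjoint sets $C^+$ and $C^-$ of **accepted** and **rejected** atoms. The goal is a set of arguments of boxes and diamonds. Atoms outside $C^+\cup C^-$ are **undecided**. A clause $C'$ **refines** $C$ if it has the same goal, $C^+\subseteq C'^+$, and $C^-\subseteq C'^-$.

A clause **supports** a monotone circuit if the circuit is true when exactly the accepted atoms are true. It **violates** the circuit if the circuit is false when exactly the rejected atoms are false. If neither holds, the circuit is **open** for the clause, and then it contains an undecided atom. The **obligations** of a clause $C$ are the following circuits:

- (O1) $\hat t$, for every $t$ in the goal.
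- (O2) $\hat t$, if $C$ accepts a conjunction with argument $t$, a formula $[\mathsf U]t$, or a choice $s{\searrow}t$.
- (O3) $(s{\searrow}t)\vee(s{\searrow}u)$, if $C$ accepts $s=t\vee u$.
- (O4) $\bot$, if $C$ accepts two complementary literals.
- (O5) $@_xt$, if $C$ accepts $x$ and the shared formula $t$; and $t$, if $C$ accepts $x$ and $@_xt$.

Rejected atoms create no obligations. The **graph** $G_C$ has the terms as vertices and the following edges:

- $(s,\Omega s,t)$ for critical $s$ and $t$, if $C$ accepts $s{\searrow}t$, or if $C$ accepts $s$ and $s$ is $[\mathsf U]t$ or a conjunction with argument $t$.
- $(t,0,@_xt)$ and $(@_xt,0,t)$, if $C$ accepts $x$ and the critical shared formula $t$.
- The comparisons that $C$ accepts.

Let $G_C^\pm$ be $G_C$ together with an edge $(f,\bar c,e)$ for every rejected comparison $(e,c,f)$. A clause $C$ is **clashed** if it violates one of its obligations or $G_C^\pm$ has an odd cycle.

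Let $\xi=\langle a\rangle t\in C^+$. The **successor** $C^\xi$ is the following clause. Its goal consists of $t$ and, if $a$ is ordinary, all $u$ with $[a]u\in C^+$. It accepts and rejects the same rigid atoms as $C$ and leaves all other atoms undecided. A **transition** is a triple $(C,\xi,C')$ such that $C'$ refines $C^\xi$. It has the following edges, where $s$ and $u$ must be critical:

- **Forward edges** $(s,\Omega s,u)$, where $s=\xi$ and $u=t$, or where $a$ is ordinary and $s=[a]u\in C^+$. These depend only on $C$ and $\xi$.
- **Backward edges** $(s,\Omega s,u)$, where $a$ is ordinary and $s=[a^-]u\in C'^+$.

The **down edges** are the forward edges and the edges $(h,0,h)$ for all hubs $h$. The **up edges** are the backward edges and the same edges $(h,0,h)$. The **feedback** of the transition consists of the following circuits, which are requirements on $C$:

- (F1) $\hat u$, if $a$ is ordinary and $[a^-]u\in C'^+$.
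- (F2) Every rigid atom in $C'^+$.
- (F3) Every comparison $(e,c,f)$ not of the form $(e,0,e)$ such that a down edge, a walk in $G_{C'}$, and an up edge compose to a walk of priority $c$ from $e$ to $f$.

If $\mathcal F$ is continuous, there are no up edges and (F3) is void. All these notions can be computed in time polynomial in $|\mathcal F|$, by circuit evaluation and graph search.

We now give atoms a meaning. Fix a model $\mathcal M$ with $\sigma$ and $\mathrm{sig}$ as in Section 3. For a state $w$, define $\rho_w$ on terms by $\rho_ws:=\mathrm{sig}(w,s)$ and $\rho_w(@_xt):=\mathrm{sig}(\mathcal Mx,t)$. At $w$,

- a basic formula $s$ is true if $w\models s$;
- $s{\searrow}t$ is true if $w\models s$ and $\sigma$ moves from $(w,s)$ to $(w,t)$;
- $@_xt$ is true if $\mathcal Mx\models t$;
- a comparison is true if $\rho_w$ respects it.

Then $\hat s$ is true at $w$ if and only if $w\models s$. Neither the truth of a rigid atom nor the value of $\rho_w$ at a hub depends on $w$. We write $w\models C$ if the goal formulas and the accepted atoms of $C$ are true at $w$ and the rejected atoms are false. In that case $C$ violates no monotone circuit that is true at $w$. If $w\models\xi$ for a diamond $\xi$, we write $w\xi$ for the state chosen by $\sigma$.

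**Lemma 4.1** Let $w\models C$.

1. The obligations of $C$ are true at $w$, $\rho_w$ respects the edges of $G^\pm_C$, and $C$ is not clashed.
2. If $\xi\in C^+$ is a diamond, then $w\xi\models C^\xi$, and $\rho_we\succ_c\rho_{w\xi}f$ for every down edge $(e,c,f)$.
3. If $(C,\xi,C')$ is a transition and $w\xi\models C'$, then its feedback is true at $w$.

**Proof** (1) The obligations are true by the definitions. The first kind of edge of $G_C$ is respected by Theorem 3.2. The second kind is respected since $w=\mathcal Mx$, and the third since accepted comparisons are true. The remaining edges of $G_C^\pm$ are respected by Lemma 3.1 (2). So $C$ is not clashed, by Lemma 3.3.

(2) The goal formulas and the forward edges arise from moves of $\sigma$ or of Falsifier from $w$ to $w\xi$, so Theorem 3.2 applies. Rigid atoms and hubs have the same values at both states.

(3) If the action $a$ of $\xi$ is ordinary, then $w$ is an $a^-$-successor of $w\xi$. This gives (F1) and, as in (2), $\rho_{w\xi}e\succ_c\rho_wf$ for every up edge $(e,c,f)$. Now (F3) follows from (2), from (1) applied to $C'$, and from Lemma 3.1 (1). Rigidity gives (F2). ∎

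## 5 Demos

A **letter** is a pair $(C,\xi)$ of a clause and a diamond it accepts. A **step** of the letter is a triple $(s,c,t)$, with $s$ and $t$ critical, such that a walk in $G_C$ followed by a forward edge leads from $s$ to $t$ with priority $c$. An infinite sequence of letters is **bad** if, for all $i$ from some index on, the $i$th letter has a step $(s_i,c_i,s_{i+1})$, and the $c_i$ form an odd sequence.

**Lemma 5.1** Let $(C_i,\xi_i)$ be letters and $w_i$ be states such that $w_i\models C_i$ and $w_{i+1}=w_i\xi_i$ for all $i$. Then the sequence of letters is not bad.

**Proof** By Lemmas 4.1 and 3.1 (1), a step $(s,c,t)$ of the $i$th letter satisfies $\rho_{w_i}s\succ_c\rho_{w_{i+1}}t$. Apply Lemma 3.1 (3). ∎

Following [16], we call our syntactic models demos. Since the logic lacks the finite model property, ours may be infinite. A **demo** is a tree whose vertices $v$ carry clauses $C_v$ such that:

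1. Every $C_v$ is unclashed and supports its obligations. The clause at the root accepts the initial diamonds.
2. The children of $v$ are vertices $v\xi$, one for each diamond $\xi\in C_v^+$. Each triple $(C_v,\xi,C_{v\xi})$ is a transition whose feedback is supported by $C_v$.
3. No infinite branch carries a bad sequence of letters.

The **trace graph** of a demo has the vertices $(v,e)$, where $e$ is a term. It contains a copy of $G_{C_v}$ at every $v$. The down edges of the transition to $v\xi$ lead from the copy at $v$ to the copy at $v\xi$, and its up edges lead back. Thus $(v,h)$ and $(v',h)$ are joined by a walk of priority 0 for all $v,v'$ and every hub $h$.

**Lemma 5.2** If the trace graph has a walk of priority $c$ from $(v,e)$ to $(v,f)$ that stays in the subtree rooted at $v$, then $G_{C_v}$ has a walk of priority $c$ from $e$ to $f$.

**Proof** By induction on the length of the walk. The walk consists of edges of $G_{C_v}$ and of excursions. An excursion takes a down edge to a child, stays in the subtree of the child, and returns by an up edge. By induction, its middle part can be replaced by a walk of the same priority in the graph of the child.

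Suppose the excursion leads from $(v,e')$ to $(v,f')$ with priority $c'$. If $e'=f'$ and $c'=0$, we omit it. Otherwise $(e',c',f')$ is in the feedback. It is then accepted by $C_v$ and is an edge of $G_{C_v}$. ∎

**Lemma 5.3** No infinite walk in the trace graph of a demo has an odd sequence of priorities.

**Proof** Every walk visits a unique tree vertex of least depth and stays in the subtree of that vertex. By Lemma 5.2, an odd cycle in the trace graph would therefore give an odd cycle in some $G_{C_v}$. Since no $C_v$ is clashed, the trace graph has no odd cycle.

Consider an infinite walk whose priorities form an odd sequence. After dropping a prefix, its largest priority $c$ is odd and occurs infinitely often. No vertex $(v,e)$ occurs infinitely often, since that would give an odd cycle. No hub $h$ occurs infinitely often either. Otherwise a segment of priority $c$ leads from some $(v,h)$ to some $(v',h)$, and a walk of priority 0 closes it to an odd cycle. Dropping a further prefix, we may assume that the walk contains no hub and visits every tree vertex finitely often.

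Let $v_0$ be its tree vertex of least depth. After its last visit to $v_i$, the walk takes a forward edge to some $(v_{i+1},s_{i+1})$, where $v_{i+1}$ is a child of $v_i$. It then stays in the subtree of $v_{i+1}$. For $i\ge1$, let $c_i$ be the priority of the segment between the arrivals at $(v_i,s_i)$ and $(v_{i+1},s_{i+1})$. By Lemma 5.2, $(s_i,c_i,s_{i+1})$ is a step of the letter leading from $v_i$ to $v_{i+1}$. The $c_i$ form an odd sequence, so the branch through the $v_i$ is bad. Contradiction. ∎

**Theorem 5.4** If there is a demo, then $s_0$ is satisfiable.

**Proof** We say that $v$ accepts or supports what $C_v$ does. A child accepts the rigid atoms its parent accepts, and (F2) gives the converse. So all vertices accept the same rigid atoms.

Let $v\sim v'$ if $v=v'$ or both accept a common nominal. By (O5), related vertices accept the same shared formulas, and in particular the same nominals. Hence $\sim$ is an equivalence relation. We take its classes $[v]$ as states.

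A predicate holds at $[v]$ if $v$ accepts it. A nominal $x$ denotes the class of the vertices accepting it, which exists because of the initial diamond $\langle\mathsf U\rangle x$. For ordinary $a$, write $v\to_av'$ if $v'=v\xi$ for a diamond $\xi$ with action $a$, or $v=v'\xi$ for a diamond $\xi$ with action $a^-$. We interpret $a$ as $\{([v],[v'])\mid v\to_av'\}$. This defines a model.

At a position $([v],s)$, Verifier maintains a representative $v$ that supports $\hat s$. For $s_0$, the initial diamond $\langle\mathsf U\rangle s_0$ provides one. She proceeds as follows.

- If $s$ is a literal, it is true at $[v]$ by the definition of the model and (O4).
- If $s$ is a conjunction, $v$ supports $\hat t$ for both arguments $t$. For basic $s$ this is (O2).
- If $s$ is a basic disjunction, she follows a choice that $v$ accepts, using (O3) and (O2). At any other disjunction she picks an argument $t$ such that $v$ supports $\hat t$.
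- If $s$ is a diamond, she moves to the corresponding child of $v$, using (O1).
- If $s=[\mathsf U]t$ and Falsifier picks $[v']$, then $v'$ accepts $s$ and supports $\hat t$ by (O2).
- If $s=[a]t$ with $a$ ordinary, Falsifier picks some $[v'']$ with $v\sim v'\to_av''$. Since $s$ is shared, $v'$ accepts $s$. So $v''$ supports $\hat t$, by (O1) if it is a child of $v'$ and by (F1) if it is the parent.

Thus Verifier wins all finite plays. An infinite play that she loses eventually stays in one component, which consists of critical formulas. From then on, each move from $s$ to $t$ yields a nonempty walk of priority $\Omega s$ in the trace graph, from $s$ at the old representative to $t$ at the new one.

For conjunctions, disjunctions and diamonds, this walk is a single edge. For $[\mathsf U]t$, it moves the hub $s$ to $v'$ and takes an edge of $G_{C_{v'}}$. For $[a]t$, it takes a forward or backward edge from $(v',s)$. If $v\ne v'$, it first reaches $(v',s)$ through the hub $@_xs$, where $x$ is a common nominal. The concatenation of these walks contradicts Lemma 5.3. ∎

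## 6 Tableaux

A **monitor** is a deterministic automaton that reads letters and has priorities on its transitions. Its run on an infinite sequence of letters must produce an odd sequence of priorities if and only if the sequence of letters is bad.

**Lemma 6.1** There is a monitor whose transitions are computable in time polynomial in $|\mathcal F|$ and which has

1. at most $\ell$ states and priorities 1 and 2, if $\mathcal F$ is continuous;
2. at most $2^\ell$ states and priorities 1 and 2, if $\mathcal F$ is alternation-free;
3. $2^{O(d\ell\log\ell)}$ states and $O(d\ell)$ priorities in general.

**Proof** In the first two cases every step has priority 1.

(1) Since no box is critical, every step of a letter $(C,\langle a\rangle t)$ ends in $t$. The states are the arguments of diamonds, and $s_0$ is initial. On this letter the monitor moves from $s$ to $t$. The priority is 1 if $(s,1,t)$ is a step and 2 otherwise. A sequence is bad if and only if almost all these priorities are 1.

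(2) We use breakpoints [19]. States are subsets of the set $K$ of critical formulas, and $K$ is initial. From $S$, the monitor moves with priority 1 to the set of targets of the steps starting in $S$. If that set is empty, it moves to $K$ with priority 2 instead. Once an infinite chain of steps has begun, there is at most one further such reset. Conversely, if there are finitely many resets, König's lemma gives an infinite chain.

(3) A nondeterministic Büchi automaton with $O(d\ell)$ states recognizes the bad sequences. It waits, guesses a critical formula and an odd priority $c$, follows steps of priority at most $c$, and checks that $c$ occurs infinitely often. Piterman [21] turns a Büchi automaton with $n$ states into an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities, whose transitions are computable in polynomial time. Renumbering its priorities gives the monitor. ∎

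We fix the first of these monitors that applies and write $\delta$ for its transition function. Its states are computed only when needed.

A **node** is a pair $(C,q)$ of a clause and a monitor state. The **root** has the initial monitor state. Its clause has an empty goal, accepts exactly the initial diamonds, and rejects nothing. A **tableau** is a set of nodes and links obtained from the root by **expansions**. An expansion applies to a node $X=(C,q)$ with $C$ unclashed and has one of two forms:

- For a diamond $\xi\in C^+$, add the node $Y=(C^\xi,\delta(q,(C,\xi)))$ and the **α-link** $X\xi Y$, provided the link is new. The link has the priority of the monitor transition.
- If $X$ has not been split, **split** it on an undecided atom. This adds the two nodes obtained from $X$ by accepting and by rejecting the atom, and a **β-link** from $X$ to each of them.

Equal nodes are identified. A node may have α-links and be split as well. The **descendants** of a node are the nodes reachable from it by zero or more β-links. A **seed** is the root or the target of an α-link.

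**Lemma 6.2** Every tableau has size $2^{O((k+d)\ell\log\ell)}$. If $\mathcal F$ is continuous, it has size $2^{O((k+1)\ell)}$.

**Proof** It suffices to count nodes. There are at most $2^\ell$ goals and $O((k+1)\ell)$ atoms other than comparisons. With Lemma 6.1 this settles the continuous case.

In general, seeds decide no comparisons, so there are $2^{O((k+1)\ell+d\ell\log\ell)}$ of them. Every node is a descendant of a seed, at a distance bounded by the number of atoms, which is $\ell^{O(1)}$.

Let $m\le(k+1)\ell$ be the number of terms. Call a truth assignment to all atoms *ordered* if, for some map $\rho$ from terms to signatures, the true comparisons are exactly those that $\rho$ respects. These comparisons are determined by a list of the terms sorted by $\rho$, together with the length of the longest common prefix of each two neighbouring signatures. So the number of ordered assignments is at most

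$$2^{O((k+1)\ell)}\cdot m!\,(d+1)^m=2^{O((k+1)\ell\log\ell)}.$$

Every unclashed clause $C$ agrees with an ordered assignment. Indeed, Lemma 3.3 gives a map respecting $G_C^\pm$, and by Lemma 3.1 (2) this map respects no rejected comparison.

Each node is split at most once. So two different descendants of a seed at the same distance decide some atom in opposite ways and cannot agree with the same assignment. This bounds the number of unclashed nodes for each seed and distance. Finally, a clashed node is a seed or one of the two β-successors of an unclashed node. ∎

Since feedback relates two clauses, pruning must remember how a node was entered. A **configuration** is a pair $(\lambda,X)$, where $\lambda$ is an α-link and $X$ is a descendant of its target. The source of $\lambda$, its diamond, and $X$ determine a transition, whose feedback we call the feedback of the configuration. We also admit configurations $(\varepsilon,X)$, where $X$ is a descendant of the root. They have no feedback. The **initial configuration** $\iota$ is $(\varepsilon,\text{root})$.

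We apply the terminology for clauses to nodes. A configuration $(\lambda,X)$ is **clashed** if $X$ is clashed or the source of $\lambda$ violates some circuit of the feedback. It is **ready** if it is not clashed and the following conditions hold:

1. $X$ supports its obligations.
2. The source of $\lambda$, if there is one, supports the feedback.
3. $X$ has an α-link for every diamond it accepts.

A **β-move** leads from $(\lambda,X)$ to $(\lambda,X')$ along a β-link and has priority 0. An **α-move** leads from $(\lambda,X)$ to $(X\xi Y,Y)$ and has the priority of the link $X\xi Y$. Every sequence of β-moves is finite.

The next two sections define games on configurations between Builder and Spoiler. In both games a player who cannot move loses, and Spoiler wins an infinite play if and only if its priorities form an odd sequence. Thus he wins it exactly when the letters of its α-moves form a bad sequence, provided the play starts at $\iota$.

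## 7 Eager Pruning

In the **eager game** on a tableau $\mathcal T$, Builder decides what happens at each configuration. She may make a β-move. If the configuration is ready, she may instead **commit**, and then Spoiler must make an α-move. A configuration is **evident** if Builder wins from it. **Eager pruning** computes the set $\mathcal E^{\mathcal T}$ of evident configurations.

**Proposition 7.1** If $\mathcal T\subseteq\mathcal T'$ are tableaux, then $\mathcal E^{\mathcal T}\subseteq\mathcal E^{\mathcal T'}$.

**Proof** Builder keeps all her options. A ready configuration stays ready and gains no α-moves, so Spoiler has no new replies to her strategy. ∎

**Theorem 7.2 (Evidence)** If $\iota\in\mathcal E^{\mathcal T}$, then $s_0$ is satisfiable.

**Proof** Fix a winning strategy for Builder. At the start and after every α-move, it makes finitely many β-moves and then commits. The partial plays that follow the strategy and end with a commitment form a tree. Label each of them with the clause of its last node. Readiness gives the first two conditions for a demo. The third holds since Builder wins the infinite plays. Apply Theorem 5.4. ∎

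## 8 Cautious Pruning

In the **cautious game** on $\mathcal T$, Builder loses at clashed configurations. At any other configuration $(\lambda,X)$, Spoiler decides what happens. He may make an α-move. If $X$ is split, he may instead require Builder to make a β-move. A configuration is **refuted** if Spoiler wins from it. **Cautious pruning** computes the set $\mathcal R^{\mathcal T}$ of refuted configurations.

**Proposition 8.1** If $\mathcal T\subseteq\mathcal T'$ are tableaux, then $\mathcal R^{\mathcal T}\subseteq\mathcal R^{\mathcal T'}$.

**Proof** Spoiler keeps all his options, clashed configurations stay clashed, and a split node gains no β-links. ∎

**Theorem 8.2 (Soundness)** If $\iota\in\mathcal R^{\mathcal T}$, then $s_0$ is unsatisfiable.

**Proof** Given a model of $s_0$, Builder maintains a state $w$ that satisfies the clause of the current node. At the root any state will do. When a β-move is required, she picks the node that agrees with $w$. After an α-move for $\xi$, she replaces $w$ by $w\xi$. By Lemma 4.1, the invariant is preserved and no clashed configuration is reached. By Lemma 5.1, she wins the infinite plays. ∎

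Consider $s_0=\langle a\rangle(x\wedge p)\wedge\langle a\rangle(x\wedge\neg p)\wedge t$. We add the α-link for $\langle\mathsf U\rangle s_0$ and split on the two displayed diamonds. Rejecting either gives a clash. We then split on $@_xp$. Where it is rejected, we add the α-link for the first diamond and split on $x$ and $p$. Where it is accepted, we add the α-link for the second and split on $x$, $\neg p$ and $p$. All resulting leaves are clashed. So a tableau with at most 20 nodes refutes $\iota$, whatever the formula $t$ is.

If neither game settles $\iota$, the tableau indicates how it should grow. A configuration $(\lambda,X)$ **demands** each of the following expansions, provided it is admissible under the rules of Section 6:

1. Splitting $X$ on an undecided atom of one of its open obligations.
2. Splitting the source of $\lambda$ on an undecided atom of a feedback circuit that is open for the source.
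3. Adding a missing α-link at $X$.

In particular, a split on an assertion $@_xt$ is demanded only after some node has accepted both $x$ and $t$, or has already accepted the assertion. No initial guess about the nominals is needed.

**Lemma 8.3 (Progress)** If $\iota\notin\mathcal R^{\mathcal T}\cup\mathcal E^{\mathcal T}$, then some configuration outside $\mathcal R^{\mathcal T}\cup\mathcal E^{\mathcal T}$ demands an expansion.

**Proof** Parity games are determined, so Builder has a winning strategy $\tau$ from $\iota$ in the cautious game. Consider the partial plays that follow $\tau$, contain no evident configuration, and in which Spoiler makes α-moves only at unsplit nodes. Let $W$ be the set of their configurations. No member of $W$ is evident, refuted, or clashed. If $(\lambda,X)\in W$ and $\lambda\neq\varepsilon$, then the source of $\lambda$ is unsplit and unclashed.

Suppose every $(\lambda,X)\in W$ with $X$ unsplit is ready. Then Builder wins the eager game from $\iota$ as follows. She follows $\tau$ at split nodes and commits at unsplit nodes. If the play reaches an evident configuration, she switches to a strategy that wins from there. An infinite play that reaches no such configuration follows $\tau$, so she wins it. This contradicts $\iota\notin\mathcal E^{\mathcal T}$.

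Hence some $(\lambda,X)\in W$ with $X$ unsplit fails one of the three conditions for readiness. Since the configuration is not clashed, an unsupported obligation or feedback circuit is open. The corresponding expansion is admissible, because $X$ and the source of $\lambda$ are unsplit and unclashed. ∎

## 9 The Decision Procedure

Figure 1 shows the procedure. We call a run **demand-driven** if each of its expansions is demanded by a configuration outside $\mathcal R\cup\mathcal E$.

> Input: a formula $s_0\in\mathcal F$, prepared as in Section 3
>
> Variables: $\mathcal T:=\{\text{root}\}$, $\mathcal R:=\emptyset$, $\mathcal E:=\emptyset$
>
> Invariants: $\mathcal T$ is a tableau, $\mathcal R\subseteq\mathcal R^{\mathcal T}$, and $\mathcal E\subseteq\mathcal E^{\mathcal T}$
>
> While $\iota\notin\mathcal R\cup\mathcal E$, perform any of these steps that changes a variable:
>
> - Apply an expansion to $\mathcal T$
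> - $\mathcal R:=\mathcal R^{\mathcal T}$ (cautious pruning)
> - $\mathcal E:=\mathcal E^{\mathcal T}$ (eager pruning)
>
> Output: satisfiable if $\iota\in\mathcal E$, unsatisfiable if $\iota\in\mathcal R$

Figure 1: The incremental procedure

**Theorem 9.1** Let $\mathcal F$ be a universe with parameters $k$, $\ell$ and $d$. It may contain nominals, converse actions, $\mathsf U$ and $\mathsf D$.

1. Every run of the procedure terminates and correctly decides the satisfiability of $s_0$. A demand-driven run can always be continued as such until it terminates.
2. Every run takes time $2^{O((k+d)\ell\log\ell)}\,|\mathcal F|^{O(1)}$. If $\mathcal F$ is continuous, it takes time $2^{O((k+1)\ell)}\,|\mathcal F|^{O(1)}$.
3. A pruning step takes time quasipolynomial in $|\mathcal T|+|\mathcal F|$. If $\mathcal F$ is alternation-free, it takes polynomial time.

**Proof** Lemma 3.4 justifies the preparation. Propositions 7.1 and 8.1 preserve the invariants, so every step enlarges one of the three sets. The output is correct by Theorems 7.2 and 8.2.

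Suppose the loop condition holds. If $\iota\in\mathcal R^{\mathcal T}\cup\mathcal E^{\mathcal T}$, a pruning step is possible. Otherwise Lemma 8.3 provides an expansion demanded by a configuration outside $\mathcal R\cup\mathcal E$. A tableau has $O(|\mathcal T|^2)$ configurations, so Lemma 6.2 bounds the number of iterations as required for (1) and (2).

Both games can be constructed in time polynomial in $|\mathcal T|+|\mathcal F|$. If $\mathcal F$ is alternation-free, they have at most three priorities and can be solved in polynomial time. In general they have $r=O(d\ell)$ priorities. Calude et al. [2] solve parity games with $n$ vertices in quasipolynomial time, and in polynomial time if $r\le\log n$. The first bound gives (3). After padding with isolated vertices, the second gives time $(n+2^r)^{O(1)}$, which completes (2). ∎

Polynomial-time algorithms for parity games have recently been reported [28]. With such an algorithm, pruning is polynomial for all formulas. Nothing here depends on this.

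As in [16], a tableau is a **certificate** if $\iota\in\mathcal R^{\mathcal T}\cup\mathcal E^{\mathcal T}$. For every certificate, some run builds just that tableau and stops after one pruning step. For continuous formulas, small models give small certificates.

**Proposition 9.2** If $\mathcal F$ is continuous and $s_0$ has a model with $n$ states, then there is a certificate with $O(n(k+1)\ell^2)$ nodes.

**Proof** Fix an order on the atoms. We process pairs $(Y,w)$ of a seed and a state satisfying its clause, beginning with the root and an arbitrary state. Starting at $Y$, we repeatedly split on the first undecided atom, unless this has been done already, and pass to the node that agrees with $w$. When all atoms are decided, we add all α-links. For each such link, with diamond $\xi$ and target $Y'$, we process $(Y',w\xi)$. By Lemma 4.1, these expansions are admissible.

The clause of $Y'$ depends only on $w$ and $\xi$, and its monitor state depends only on $\xi$. So there are at most $n\ell+1$ pairs, and each contributes $O((k+1)\ell)$ nodes.

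In the eager game, Builder follows the model as in Theorem 8.2 and commits when all atoms are decided. A clause that is satisfied by $w$ and decides all atoms supports every circuit true at $w$. Hence her commitments are legal by Lemma 4.1, and she wins by Lemma 5.1. ∎

The proposition shows that a short run exists. It does not say how to find one, and the run need not be demand-driven. Note also that our tableaux split on atoms, while those of [16] split on disjunctions. We do not claim that every certificate of [16] has a counterpart of similar size.

## 10 Lower Bounds

The exponential time hypothesis (ETH) implies that, for some $\epsilon>0$, 3-colourability of graphs with $N$ vertices cannot be decided in time $O(2^{\epsilon N})$ [13]. We give two reductions from this problem and write $[n]$ for $\{1,\dots,n\}$. In the first, each nominal stores a part of the colouring in its predicates.

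**Lemma 10.1** Given $k,m\ge1$ and a graph with at most $km$ vertices, one can construct in time polynomial in $km$ a formula that is satisfiable if and only if the graph is 3-colourable. The formula has $k$ nominals, width $O(k+m)$, no cycles, and a single ordinary action.

**Proof** Divide the vertices into $k$ blocks of size at most $m$. A *record* is a string of $k+2m$ bits that gives the number of a block and a colouring of that block. Take three vectors $\vec p,\vec q,\vec r$ of $k+2m$ predicates each.

Let the Boolean formula $B_i$ say that $\vec p$ is a record for block $i$. Let the Boolean formula $\chi$ say that every edge from the block of $\vec q$ to the block of $\vec r$ receives different colours at its two ends from these records. Both have polynomial size. We write $\Diamond$ and $\Box$ for the modalities and define

$$\mathrm{copy}(\vec p,\vec q):=\bigwedge_h\big((p_h\wedge\Box q_h)\vee(\neg p_h\wedge\Box\neg q_h)\big).$$

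The required formula is

$$\bigwedge_{i\in[k]}\Diamond(x_i\wedge B_i)\ \wedge\ \Box\Big(\mathrm{copy}(\vec p,\vec q)\wedge\bigwedge_{j\in[k]}\Diamond\Diamond x_j\wedge\Box\big(\mathrm{copy}(\vec r,\vec p)\wedge\chi\big)\Big).$$

It has $O(k+m)$ literals, boxes and diamonds.

In a model, the state $x_i$ holds a record for block $i$ in $\vec p$. For all $i$ and $j$ there is a path $x_i\to w\to x_j$. At $w$, the vectors $\vec q$ and $\vec r$ hold the records of $x_i$ and $x_j$, and $\chi$ is true. So the records form a proper colouring.

Conversely, given a proper colouring, take a root with distinct successors $x_1,\dots,x_k$. Add a fresh state $w_{ij}$ with $x_i\to w_{ij}\to x_j$ for all $i,j$, and assign the records as just described. ∎

With least fixpoints, a colouring can also be stored in an ordering of positions of the evaluation game. This gains a logarithmic factor. The grouping of vertices in the next proof follows Lokshtanov, Marx and Saurabh [18].

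**Lemma 10.2** Given $k\ge1$, $m\ge3$ and a graph with at most $km\lfloor\log_3m\rfloor$ vertices, one can construct in time polynomial in $km$ a formula that is satisfiable if and only if the graph is 3-colourable. The formula is alternation-free, has $k$ nominals and width $O(k+m)$, and uses converse actions and $\mathsf U$ but not $\mathsf D$.

**Proof** Divide the vertices into groups of size at most $\lfloor\log_3m\rfloor$, indexed by $[k]\times[m]$. For each group, fix a surjection from the set $[m]$ of *values* onto its colourings. The elements of $[k]\times[2m+1]$ are called *points*. They include the groups and the *markers* $z_c:=(1,m+c)$ for $c\in[m+1]$.

Take vectors $\vec p$ and $\vec q$ of $O(\log km)$ predicates. Every valuation of $\vec p$ encodes a pair $(y,y')$ of groups, every valuation of $\vec q$ encodes a pair $(c,c')$ of values, and all pairs are encoded. A state thus determines five *arcs* between points:

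$$z_c\to y,\qquad y\to z_{c+1},\qquad z_{c'}\to y',\qquad y'\to z_{c'+1},\qquad z_h\to z_{h+1}\ \text{ where }y=(i,h).$$

We write the $n$th arc as $(i_n,h_n)\to(j_n,g_n)$. Every condition $B$ on $\vec p$ and $\vec q$ is expressed by a Boolean formula in negation normal form of size polynomial in $km$. We write $B\Rightarrow t$ for the disjunction of $t$ with such a formula for the negation of $B$.

Take distinct actions $a_1,\dots,a_5,b_1,\dots,b_5,e$, none of which is the converse of another. With priority 1 throughout, define for $h\in[2m+1]$ and $n\in[5]$

$$X_h=\bigwedge_{n\in[5]}[a_n]\,(h_n{=}h\Rightarrow Z_n),\qquad Z_n=\bigwedge_{g\in[2m+1]}(g_n{=}g\Rightarrow[b_n]X_g).$$

The required formula is $[\mathsf U]$ applied to the conjunction of the following formulas:

1. $\langle e\rangle(p_1\vee\neg p_1)$ and, for every bit $r$, the formulas $S_r\Rightarrow[e]p_r$ and $\neg S_r\Rightarrow[e]\neg p_r$. Here $S_r$ says that bit $r$ of $\vec p+1$ is set, where counting is cyclic.
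2. A Boolean formula saying that every edge from $y$ to $y'$ receives different colours at its two ends from $c$ and $c'$.
3. $i_n{=}i\Rightarrow\langle a_n^-\rangle x_i$ and $j_n{=}i\Rightarrow\langle b_n\rangle x_i$, for all $n\in[5]$ and $i\in[k]$.
4. $X_h$, for all $h\in[2m+1]$.

The Boolean conditions lie on no cycle, so only their literals count towards the width. Hence the width is $O(k+m)$.

Suppose the formula has a model, and let $A$ be the set of the arcs of all its states. By (3), for every arc $(i,h)\to(j,g)$ in $A$, Falsifier can force a play from $(\mathcal Mx_i,X_h)$ to reach $(\mathcal Mx_j,X_g)$ or a false Boolean formula. He wins all infinite plays, so $A$ is acyclic by (4).

By (1), every pair of groups occurs at some state. In particular, $A$ contains the path $z_1\to\dots\to z_{m+1}$. If a group $y$ occurred with two values $c<c'$, then $A$ would contain the cycle $y\to z_{c+1}\to^*z_{c'}\to y$. So every group has exactly one value, and by (2) these values give a proper colouring.

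Conversely, fix values that represent a proper colouring. Take the valuations of $\vec p$ as states, let $e$ be the successor relation, and let $\vec q$ encode the values of $y$ and $y'$. Let the nominals denote distinct states. For each state $w$ and each $n$, add an $a_n$-edge from $x_{i_n}$ to $w$ and a $b_n$-edge from $w$ to $x_{j_n}$. Then (1), (2) and (3) hold everywhere.

Give the marker $z_c$ rank $2c$ and a group with value $c$ rank $2c+1$. Every arc increases the rank. In (4), let Verifier choose a Boolean disjunct whenever it is true. Then successive visits to formulas $X_h$ follow consecutive arcs. So every play is finite, and she wins it. ∎

**Theorem 10.3** Assume ETH. There is a constant $\kappa>0$ such that, for every $k\ge1$, satisfiability of formulas with $k$ nominals and without $\mathsf D$ cannot be decided

1. in time $2^{\kappa k\ell}\,|\mathcal F|^{O(1)}$, even for formulas without cycles and with a single ordinary action;
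2. in time $2^{\kappa k\ell\log\ell}\,|\mathcal F|^{O(1)}$, even for alternation-free formulas (with converse and $\mathsf U$).

If the number of nominals is unrestricted, the same holds with the exponents $\kappa\ell^2$ and $\kappa\ell^2\log\ell$, respectively.

**Proof** Given a graph with $N$ vertices, apply Lemma 10.1 or Lemma 10.2 with the least admissible $m$. For fixed $k$ and large $N$ we have $m\ge k$, and hence $\ell=O(m)$. So $k\ell=O(N)$ in the first case and $k\ell\log\ell=O(N)$ in the second, with constants independent of $k$. If $\kappa$ is small enough, an algorithm as in (1) or (2) decides 3-colourability in time $O(2^{\epsilon N})$.

For the last claim, take the least $m$ that is admissible with $k=m$. Then $\ell^2=O(N)$ in the first case and $\ell^2\log\ell=O(N)$ in the second. ∎

Under ETH, the exponents of Theorem 9.1 are therefore optimal up to a constant factor for continuous and for alternation-free formulas with $k\ge1$. Since $k,d\le\ell$, the exponent for the full logic is optimal as a function of $\ell$. These lower bounds concern the width. We have not shown that they hold with $|\mathcal F|$ in its place, and they do not address the term $d\ell\log\ell$ when $d$ is much larger than $k$.

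## References

[1] B. Afshari, S. Enqvist, G. E. Leigh, J. Marti, and Y. Venema. Proof systems for two-way modal μ-calculus. *Journal of Symbolic Logic*.

[2] C. S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan. Deciding parity games in quasipolynomial time. In *STOC*, 2017.

[3] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.

[4] S. Enqvist. A circular proof system for the hybrid μ-calculus. arXiv:2001.04971, 2020.

[5] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18, 1979.

[6] G. Fontaine. Continuous fragment of the mu-calculus. In *CSL*, 2008.

[7] O. Friedmann and M. Lange. Deciding the unguarded modal μ-calculus. *Journal of Applied Non-Classical Logics* 23, 2013.

[8] G. Gargov and V. Goranko. Modal logic with names. *Journal of Philosophical Logic* 22, 1993.

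[9] R. Goré and F. Widmann. An optimal on-the-fly tableau-based decision procedure for PDL-satisfiability. In *CADE*, 2009.

[10] R. Goré and F. Widmann. Optimal and cut-free tableaux for propositional dynamic logic with converse. In *IJCAR*, 2010. arXiv:1002.0172.

[11] D. Hausmann and L. Schröder. Coalgebraic satisfiability checking for arithmetic μ-calculi. arXiv:2212.11055, 2022.

[12] D. Hausmann, L. Schröder, and C. Egger. Global caching for the alternation-free μ-calculus. In *CONCUR*, 2016. arXiv:1609.06379.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[14] M. Jurdziński. Small progress measures for solving parity games. In *STACS*, 2000.

[15] M. Kaminski, T. Schneider, and G. Smolka. Correctness and worst-case optimality of Pratt-style decision procedures for modal and hybrid logics. In *TABLEAUX*, 2011.

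[16] M. Kaminski and G. Smolka. Correctness of an incremental and worst-case optimal decision procedure for modal logic with eventualities. Saarland University, 2011; arXiv, 2012.

[17] M. Kaminski and G. Smolka. A goal-directed decision procedure for hybrid PDL. *Journal of Automated Reasoning* 52, 2014.

[18] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. In *SODA*, 2011.

[19] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.

[20] L. A. Nguyen. ExpTime tableaux with global caching for hybrid PDL. arXiv:1705.00848, 2017.

[21] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[22] J. Rooduijn and Y. Venema. Focus-style proofs for the two-way alternation-free μ-calculus. arXiv:2307.01773, 2023.

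[23] U. Sattler and M. Y. Vardi. The hybrid μ-calculus. In *IJCAR*, 2001.

[24] Y. Tanabe, K. Takahashi, and M. Hagiya. A decision procedure for alternation-free modal μ-calculi. In *Advances in Modal Logic* 7, 2008.

[25] M. Y. Vardi. Reasoning about the past with two-way automata. In *ICALP*, 1998.

[26] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164, 2001.

[27] T. Wilke. Alternating tree automata, parity games, and modal μ-calculus. *Bulletin of the Belgian Mathematical Society* 8, 2001.

[28] Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
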